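# Causal Interpretation and Optimal Design of Social Interaction Experiments without Link Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks which spillover effects a linear instrumental variable (IV) regression can recover when the network is endogenous and its links are unobserved. The data contain the assignments of each unit's $N$ potential peers and the number of its friends who are treated. Hoshino (2023) showed that, under Bernoulli assignment, one particular IV delivers one particular weighted sum of local average effects. We characterize all attainable weightings under an arbitrary design and give the unique IV for each in closed form. With full support, every weighting is attainable, including the unweighted average effect of the $r$-th treated friend. We then optimize over designs and estimators jointly. For that effect, normalized by the full population, the minimax mean squared error with $n$ units lies between $L/(\sqrt n+\sqrt L)^2$ and $(\sqrt L+2)^2/n$, where $L=(2r-1)\sum_{t=r}^N1/t$. The upper bound uses a harmonic distribution for the number of treated peers and requires no bound on degrees. The lower bound holds even if all links are revealed after the experiment. We also find the asymptotically exact cost of estimating many margins with one design.

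## 1 Introduction

Field experiments on social influence usually randomize treatments but take friendships as they find them (e.g., Cai et al., 2015; Paluck et al., 2016). The number of treated friends then depends on whom a person has chosen to befriend, and a regression on this number can confuse spillovers with selection.

For example, consider a school program in which the researcher knows which schoolmates were invited, and each student reports how many of her friends were invited. Counts of this kind are cheaper to collect than a network census (Breza et al., 2020). However, a student who reports three invited friends is likely to be more sociable than one who reports none. Without link data, we cannot control for her number of friends.

Hoshino (2023, Theorem 3.2) addresses this problem by using the assignment of a single potential peer as an IV. He proves that the two-stage least squares (2SLS) estimand is a non-negatively weighted sum of local average treatment effects (LATEs), as in Angrist and Imbens (1995). The theorem requires independent assignments. Its weights are dictated by the design and by the choice of peer, and they mix the effects of the first, second and later treated friends.

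Several other approaches use information that we do not have. When links or degrees are observed, one can condition on the degree (Leung, 2020; Vazquez-Bare, 2023) or recenter the exposure (Borusyak and Hull, 2023). Leung (2024) gives conditions under which exposure contrasts on a given network are convex averages of unit-level effects. Gao (2024) uses panel network data, and Zhang (2020) uses two network proxies.

Work on multiple instruments covers weighted averages of complier effects (Mogstad et al., 2021; van 't Hoff, 2023). Heckman and Pinto (2018), Navjeevan et al. (2023) and Goff (2024) reduce identification in general IV models to the solvability of a linear system. These are the closest antecedents of our identification result. We show that the system arising here is square and explicitly invertible, and we use the inverse to solve the design problem.

On design, Baird et al. (2018) optimize saturation experiments, and Borusyak et al. (2026) optimize the design and the IV for a linear exposure model with known exposure weights. Kandiros et al. (2026) and Karwa and Airoldi (2026) study design-based minimax risks for a given interference model. Cortez et al. (2022) estimate total effects without network data by interpolating across treatment rates under a low-order polynomial model. Our designs use no link information, and we restrict neither the degrees nor the shape of the response.

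The remainder of the paper proceeds as follows. Section 2 explains the idea with two potential peers. An IV may depend on the endogenous count itself, and this freedom separates the effect of the first treated friend from that of the second.

Section 3 treats general networks and arbitrary designs. Theorem 3.1 gives a necessary and sufficient condition for a weighting to be attainable and contains Hoshino's theorem as a special case. Theorem 3.2 gives a simple IV for the unweighted effect at each margin.

Section 4 optimizes the experiment. Theorem 4.1 gives the limiting minimax risk for every weighting of network types and margins. Theorem 4.2 proves the finite-sample bounds in the abstract, and Theorem 4.3 treats many margins at once. Section 5 gives numerical values. All proofs are in the Appendix.

## 2 A two-peer model

Suppose that a focal unit has two potential peers, each treated by an independent fair coin. Let $X\subseteq\{1,2\}$ be the set of treated peers and $A\subseteq\{1,2\}$ the set of actual friends. Write $T=|X|$, $K=|A|$ and $R=|A\cap X|$. We ignore the unit's own treatment for now, so that $Y=Y(R)$, and let $\tau(r)=Y(r)-Y(r-1)$.

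The potential outcomes are integrable and may depend on $A$ in any way. The set $X$ is independent of both. We observe $(Y,X,R)$, but not $A$ or $K$.

### 2.1 The single-peer IV

With $\mathbf 1\{1\in X\}$ as the IV for $R$, Hoshino's theorem gives the estimand

$$
\frac{\mathbb E[\tau(1)\mathbf 1\{A=\{1\}\}]+\tfrac12\mathbb E[(\tau(1)+\tau(2))\mathbf 1\{A=\{1,2\}\}]}{\Pr(1\in A)}.
$$

It omits the units with $A=\{2\}$ and does not separate the two margins.

### 2.2 Causal interpretation of count-dependent IVs

Consider instead the following functions of $(T,R)$.

| $(T,R)$ | (0,0) | (1,0) | (1,1) | (2,0) | (2,1) | (2,2) |
|---|---|---|---|---|---|---|
| $Z^{(1)}$ | −4 | 0 | 2 | 4 | 2 | 0 |
| $Z^{(2)}$ | 0 | 0 | −2 | 0 | 2 | 4 |

**Proposition 2.1.** For $r\in\{1,2\}$, we have $\mathbb E[Z^{(r)}\mid A]=0$. If $\Pr(K\ge r)>0$, the 2SLS coefficient of $Y$ on $R$ with IV $Z^{(r)}$ equals $\mathbb E[\tau(r)\mid K\ge r]$.

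Although $Z^{(r)}$ depends on the endogenous regressor, it has mean zero for every network type. The resulting estimand averages over everyone who can have $r$ treated friends.

**Numerical example.** Let the four types be equally likely. Set $\tau(1)=-2$ for $A=\{1\}$, $\tau(1)=4$ for $A=\{2\}$, and $\tau(1)=\tau(2)=1$ for $A=\{1,2\}$. The single-peer estimand is $-1/2$ with the first peer and $5/2$ with the second. Both average effects in Proposition 2.1 equal $1$.

## 3 Linear social interaction models with a general network and design

Let $\mathcal I$ be a set of $n$ focal units. Unit $i$ has own treatment $D_i\in\{0,1\}$ and a fixed set $\mathcal P_i$ of $N_i\ge1$ potential peers. In this section, the sets $\mathcal P_i$ may overlap and may contain other focal units.

Let $A_i\subseteq\mathcal P_i$ be the set of $i$'s friends and $X_i\subseteq\mathcal P_i$ the set of treated potential peers. Define

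$$
K_i=|A_i|,\qquad T_i=|X_i|,\qquad R_i=|A_i\cap X_i|.
$$

As in Hoshino (2023), links do not respond to treatment and $Y_i=Y_i(D_i,R_i)$. We observe $(Y_i,D_i,X_i,R_i)$. Let

$$
\tau_i(d,r)=Y_i(d,r)-Y_i(d,r-1),\qquad \bar\tau_i(r)=\sum_d\Pr(D_i=d)\,\tau_i(d,r).
$$

**Assumption 3.1.** The pair $(D_i,X_i)$ has a known probability function $\pi_i(d,x)$. For each $(d,r)$, it is independent of $(Y_i(d,r),A_i)$, and $\mathbb E|Y_i(d,r)|<\infty$.

The assumption allows any dependence among the assignments.

We call $Z_i=z_i(D_i,X_i,R_i)$ a *link-free IV*. It is *valid* if $\mathbb E[Z_i\mathbf 1\{D_i=d\}\mid A_i=a]=0$ for all $d$ and all $a\subseteq\mathcal P_i$. Such conditional expectations are computed from the design, so they are defined for every $a$. Validity says exactly that $\mathbb E[Z_iY_i]=0$ in every population without spillovers.

Let $M_i=M_i(R_i)$ be a known non-decreasing transformation of the count. Consider the regression of $Y_i$ on $(1,D_i,M_i)$ with instruments $(1,D_i,Z_i)$. A valid IV is orthogonal to $(1,D_i)$, so the population coefficient on $M_i$ is

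$$
\beta_s^{2sls}=\frac{\sum_i\mathbb E[Z_iY_i]}{\sum_i\mathbb E[Z_iM_i]}, \tag{3.1}
$$

provided that the denominator is non-zero.

### 3.1 Characterization of the attainable weights

A *weighting* is a real array $w(d,a,r)$ indexed by $d\in\{0,1\}$, $a\subseteq\mathcal P_i$ and $1\le r\le|a|$. We set $w(d,a,r)=0$ for $r=0$ and for $r>|a|$. The associated causal parameter is

$$
\theta_i(w)=\mathbb E\Big[\sum_d\sum_{r=1}^{K_i}w(d,A_i,r)\,\tau_i(d,r)\Big].
$$

Let $\psi_i(w)$ be the same expression with $M_i(r)-M_i(r-1)$ in place of $\tau_i(d,r)$. We say that $\theta_i(w)$ is *identified* if it is the same in any two populations that satisfy Assumption 3.1 and give the same distribution of $(Y_i,D_i,X_i,R_i)$.

The *weighting of a valid IV* is

$$
w(d,a,r)=\mathbb E[Z_i\mathbf 1\{D_i=d,\ R_i\ge r\}\mid A_i=a].
$$

For any weighting, put $c_w(d,a,r)=w(d,a,r)-w(d,a,r+1)$. For $x\subseteq\mathcal P_i$ and $0\le r\le|x|$, define

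$$
\zeta_w(d,x,r)=(-1)^{|x|-r}\sum_{S:\,x\subseteq S\subseteq\mathcal P_i}\binom{|S|}{r}^{-1}\sum_{a\subseteq S,\ |a|\ge r}(-1)^{|S|-|a|}c_w(d,a,r). \tag{3.2}
$$

This array does not depend on the design.

**Theorem 3.1.** Under Assumption 3.1, the following are equivalent for any unit $i$ and any weighting $w_i$.

(a) Some valid link-free IV has weighting $w_i$.

(b) $\theta_i(w_i)$ is identified.

(c) $\zeta_{w_i}(d,x,r)=0$ for all $r$ whenever $\pi_i(d,x)=0$.

When they hold, the IV in (a) is unique on the support of the design and equals

$$
Z_i=\frac{\zeta_{w_i}(D_i,X_i,R_i)}{\pi_i(D_i,X_i)}. \tag{3.3}
$$

It satisfies $\mathbb E[Z_iY_i]=\theta_i(w_i)$ and $\mathbb E[Z_iM_i]=\psi_i(w_i)$. Thus, if the conditions hold for all $i$ and $\sum_i\psi_i(w_i)\neq0$,

$$
\beta_s^{2sls}=\frac{\sum_i\theta_i(w_i)}{\sum_i\psi_i(w_i)}.
$$

The researcher can therefore choose the weights first and obtain the IV from them. If the weights are non-negative and $M_i(r)=r$, the estimand is a convex average of spillover effects.

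**Remark 3.1 (The single-peer IV).** Suppose that assignments are independent and that peers are treated with probability $p$. For a fixed peer $1(i)$, the IV $(\mathbf 1\{1(i)\in X_i\}-p)/\{p(1-p)\}$ has weighting

$$
w(d,a,r)=\Pr(D_i=d)\,\mathbf 1\{1(i)\in a\}\binom{|a|-1}{r-1}p^{r-1}(1-p)^{|a|-r}.
$$

The factors after the first give the probability, for type $a$, that treating $1(i)$ moves the count from $r-1$ to $r$. With this weighting, Theorem 3.1 is Theorem 3.2 of Hoshino (2023). His weighted least squares estimand for the spillover effect has the same weights.

**Remark 3.2 (General IV models).** The equivalence of (a) and (b) is an instance of the row-space criteria of Navjeevan et al. (2023) and Goff (2024). The uniqueness, formula (3.2) and condition (c) come from the particular structure of $R_i$.

**Corollary 3.1.** Suppose that Assumption 3.1 holds.

(i) All non-negative weightings are attainable if and only if $\pi_i(d,x)>0$ for all $(d,x)$. In that case, the distribution of $A_i$ is identified. So is the distribution of $Y_i(d,r)$ given $A_i=a$, for every type $a$ of positive probability and every $r\le|a|$.

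(ii) If $T_i$ is a deterministic function of $D_i$, then $\theta_i(w)$ is not identified for any non-negative $w\ne0$.

Part (i) applies to Hoshino's Bernoulli design. Each effect that his estimand averages is therefore identified separately, without link data. Part (ii) applies to complete randomization within $\mathcal P_i$ or $\mathcal P_i\cup\{i\}$. Under those designs, no choice of link-free IV yields non-trivial non-negative weights.

### 3.2 Causal interpretation of the 2SLS estimation at a single margin

Formula (3.2) simplifies for the unweighted effect. For $1\le r\le N_i$ and $0\le j\le t\le N_i$, define

$$
s_r(t,j)=\frac rt\,\mathbf 1\{j=r\}-\Big(\frac{r-1}{t}-\mathbf 1\{t=N_i\}\Big)\mathbf 1\{j=r-1\}.
$$

Here and below $0/0=1$, and a term is zero whenever its indicator is zero. Let

$$
Z_i^{(r)}=\frac{s_r(T_i,R_i)}{\binom{N_i}{T_i}\,\pi_i(X_i\mid D_i)}, \tag{3.4}
$$

and put $Z_i^{(r)}=0$ if $N_i<r$.

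**Theorem 3.2.** Suppose that Assumption 3.1 holds and $r\le N_i$. Then $\mathbb E[\bar\tau_i(r)\mathbf 1\{K_i\ge r\}]$ is identified if and only if $\pi_i(x\mid d)>0$ for all $x$ with $|x|\ge r-1$ and all $d$ with $\Pr(D_i=d)>0$.

If this holds for every unit with $N_i\ge r$, then $Z_i^{(r)}$ is valid. With $M_i=R_i$ and $\sum_i\Pr(K_i\ge r)>0$, its 2SLS estimand is

$$
\beta_r=\frac{\sum_i\mathbb E[\bar\tau_i(r)\mathbf 1\{K_i\ge r\}]}{\sum_i\Pr(K_i\ge r)}.
$$

To see why (3.4) works, imagine treating the potential peers one at a time in random order. Every unit with at least $r$ friends receives its $r$-th treated friend exactly once. Given that $r$ of the first $t$ peers are friends, this happens at step $t$ with probability $r/t$, whatever the unit's degree. The factor $r/t$ therefore counts each such unit once.

**Remark 3.3 (Non-anonymous spillovers).** The IV (3.4) puts equal total weight on all subsets of $A_i$ of a given size. Suppose that outcomes depend on which friends are treated, with Assumption 3.1 holding for these potential outcomes. The formula for $\beta_r$ then remains true, with $Y_i(d,j)$ read as the average over sets of $j$ treated friends.

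## 4 Statistical precision and optimal design

Identification does not imply precision, because (3.3) divides by assignment probabilities. We now choose the design, under Hoshino's sampling scheme of independent units with disjoint peer groups.

**Assumption 4.1.** The sets $\mathcal P_i$ are disjoint, contain no focal units, and have common size $N$. Links and potential outcomes are independent across $i$, and $|Y_i(d,r)|\le1$. Own treatments are IID and independent of all links, potential outcomes and peer assignments.

We label each peer group $\{1,\dots,N\}$. A *design* is any joint distribution of $(X_1,\dots,X_n)$ that is independent of all links and potential outcomes. It may be asymmetric and dependent across units.

We consider weightings $w(d,a,r)=\Pr(D_i=d)\,w(a,r)$. Then $\zeta_w(d,x,r)=\Pr(D_i=d)\,\zeta(x,r)$ for an array $\zeta$, and the target is

$$
\theta(w)=\frac1n\sum_i\mathbb E\Big[\sum_{r=1}^{K_i}w(A_i,r)\bar\tau_i(r)\Big].
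$$

Define

$$
\mathrm{Risk}_n(w)=\inf_{\text{design}}\ \inf_{\hat\theta}\ \sup\ \mathbb E\big[(\hat\theta-\theta(w))^2\big].
$$

Here $\hat\theta$ is any function of $\{(Y_i,D_i,X_i,R_i)\}_{i\in\mathcal I}$, and the supremum is over all populations that satisfy Assumption 4.1. Let $\mathrm{Risk}_n^{link}(w)$ be the same quantity when $\hat\theta$ may also use $A_1,\dots,A_n$.

### 4.1 General weights

For a distribution $\lambda$ on subsets of $\{1,\dots,N\}$, let $\sigma_\lambda(x)^2=\sum_a\lambda(a)\,\zeta(x,|a\cap x|)^2$.

**Theorem 4.1.** Under Assumption 4.1, for fixed $N$ and $w\neq0$,

$$
\lim_{n\to\infty}n\,\mathrm{Risk}_n(w)=V(w):=\max_\lambda\Big(\sum_x\sigma_\lambda(x)\Big)^2=\min_\pi\max_a\sum_x\frac{\zeta(x,|a\cap x|)^2}{\pi(x)}.
$$

In the last expression, $\pi$ ranges over strictly positive distributions on $\{x:\zeta(x,\cdot)\not\equiv0\}$, and the sum is over that set. If the $X_i$ are drawn independently from a minimizing $\pi$, then $n^{-1}\sum_iZ_iY_i$ is unbiased and has variance at most $V(w)/n$ for every $n$.

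The optimal design is thus a Neyman allocation against the least favorable distribution of links. No estimator improves on the IV moment in the limit.

**Remark 4.1 (Missing links can be very costly).** Take $w(a,r)=\mathbf 1\{|a|=N,\ r=1\}$, which targets units of maximal degree. Formula (3.2) gives $\zeta(x,1)=(-1)^{|x|-1}/N$. If $\lambda$ is uniform on singletons, then $\sigma_\lambda(x)\ge|x|/N^2$, and hence $V(w)\ge4^{N-1}/N^2$. With observed links, treating zero or one peer with equal probability gives risk at most $4/n$.

### 4.2 The harmonic design

The unweighted effects behave very differently. For $1\le r\le N$, let

$$
\theta_r=\frac1n\sum_i\mathbb E[\bar\tau_i(r)\mathbf 1\{K_i\ge r\}],\qquad H_r=\sum_{t=r}^N\frac1t,\qquad L_r=(2r-1)H_r.
$$

We write $\mathrm{Risk}_n(r)$ and $\mathrm{Risk}_n^{link}(r)$ for the corresponding risks.

Let $\delta=2/(\sqrt{L_r}+2)$. The *harmonic design* draws $T_i$ independently across units from

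$$
\rho(t)=\frac{1-\delta}{tH_r}\mathbf 1\{t\ge r\}+\frac\delta2\mathbf 1\{t=r-1\}+\frac\delta2\mathbf 1\{t=N\},
$$

and then treats a uniformly chosen set of $T_i$ peers. Under this design, $Z_i^{(r)}=s_r(T_i,R_i)/\rho(T_i)$. Let $\hat\theta_r=n^{-1}\sum_iZ_i^{(r)}Y_i$.

**Theorem 4.2.** Under Assumption 4.1, for all $n\ge1$ and $1\le r\le N$,

$$
\frac{L_r}{(\sqrt n+\sqrt{L_r})^2}\ \le\ \mathrm{Risk}_n^{link}(r)\ \le\ \mathrm{Risk}_n(r)\ \le\ \frac{(\sqrt{L_r}+2)^2}{n}.
$$

The upper bound is achieved by the unbiased estimator $\hat\theta_r$ under the harmonic design. Consequently:

(i) Both risks lie between $\frac14\min\{1,L_r/n\}$ and $9\min\{1,L_r/n\}$.

(ii) If $N-r\to\infty$ and $L_r/n\to0$, both risks equal $(1+o(1))L_r/n$.

For fixed $r$, the minimax risk is therefore asymptotic to $(2r-1)(\log N)/n$. A network census taken after the assignment would improve neither this rate nor its constant.

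Hoshino (2023) notes that his IV may become weak in large peer groups. Theorem 4.2 shows that, at a fixed margin, the unavoidable cost of large groups is only logarithmic. The device of randomizing over scales to hedge against an unknown size is familiar from computer science (e.g., Valiant and Vazirani, 1986).

**Remark 4.2 (Bernoulli designs).** Let $N\ge2r$. Under any Bernoulli design with a common treatment probability, every estimator has worst-case risk at least

$$
\Big\{1+\sqrt{n\,(4r\log N/N)^r}\Big\}^{-2},
$$

even with observed links. For fixed $r$, uniform consistency then requires $n\gg(N/\log N)^r$. The harmonic design requires only $n\gg\log N$.

**Remark 4.3 (The 2SLS ratio).** We have $\beta_r=\theta_r/\kappa_r$, where $\kappa_r=n^{-1}\sum_i\Pr(K_i\ge r)$. Suppose that $\kappa_r\ge\kappa>0$, and let $\hat\kappa_r=n^{-1}\sum_iZ_i^{(r)}\mathbf 1\{R_i\ge r\}$. Then $\hat\theta_r/\max\{\hat\kappa_r,\kappa\}$ estimates $\beta_r$ with mean squared error at most $9(\sqrt{L_r}+2)^2/(\kappa^2n)$.

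The lower bound of Theorem 4.2 also holds for $\beta_r$. Hence the rate for $\beta_r$ is the same. We determine the constant only for $\theta_r$, which equals $\beta_r$ when every unit has at least $r$ friends.

### 4.3 Estimating many margins with one design

The harmonic design depends on $r$, whereas a researcher may want all of $\theta_1,\dots,\theta_m$. We measure the cost of a common design by

$$
\Gamma_n(m)=\inf_{\text{design}}\ \inf_{\hat\theta_1,\dots,\hat\theta_m}\ \max_{r\le m}\ \sup\ \frac{n\,\mathbb E[(\hat\theta_r-\theta_r)^2]}{L_r}.
$$

Define

$$
\Lambda_m=1+\sum_{r=1}^{m-1}\frac1{rH_r},\qquad W_m=m-1+mH_m,\qquad \ell_m=\min_{r\le m}L_r.
$$

**Theorem 4.3.** Under Assumption 4.1, for all $n\ge1$ and $1\le m\le N$,

$$
\frac{\Lambda_m}{(1+\sqrt{W_m/n})^2}\ \le\ \Gamma_n(m)\ \le\ \Lambda_m\Big(1+\frac3{\sqrt{\ell_m}}\Big)^2.
$$

The lower bound also holds with observed links. The upper bound is achieved by the IVs (3.4) when treated sets are uniform given their size, and the size is drawn from

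$$
\rho(t)=\frac{1-\delta}{\Lambda_m\,t\,H_{\min\{t,m\}}}\mathbf 1\{t\ge1\}+\frac\delta2\mathbf 1\{t=0\}+\frac\delta2\mathbf 1\{t=N\},\qquad\delta=\frac2{\sqrt{\ell_m}+3}.
$$

If $N-m\to\infty$ and $W_m/n\to0$, then $\Gamma_n(m)=(1+o(1))\{1+\log(H_1/H_m)\}$.

Any fixed number of margins can thus be estimated at no asymptotic cost. The cost tends to $1+\log\{1/(1-\gamma)\}$ for $m=\lfloor N^\gamma\rfloor$ with $0<\gamma<1$. It is asymptotic to $\log\log N$ for $m=\lfloor N/2\rfloor$.

## 5 Numerical Illustration

Table 5.1 evaluates our bounds on $n$ times the worst-case mean squared error for $N=100$. The lower bounds are limits as $n\to\infty$, and all entries are rounded conservatively.

The last row uses Lemma A.3 with degrees $r$ and $N$. For a Bernoulli design with probability $p$, the lemma gives the lower bound $p^{-r}\max\{1,\binom Nr^{-1}(1-p)^{r-N}\}$. In the cases shown, this is smallest at $p=1-\binom Nr^{-1/(N-r)}$.

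**Table 5.1: Bounds for 100 potential peers**

| | $r=1$ | $r=2$ | $r=3$ | $r=5$ |
|---|---|---|---|---|
| Any design, links observed (lower bound) | 5.1 | 12.5 | 18.4 | 27.9 |
| Harmonic design, links unobserved (upper bound) | 18.3 | 30.8 | 39.7 | 53.1 |
| Best Bernoulli design, links observed (lower bound) | 22 | 144 | 635 | 6300 |

At each of these margins, the harmonic design without link data has a smaller worst-case error than the best Bernoulli design with a full network census.

# Appendix

## A Proofs

We drop the index $i$ when a single unit is under discussion.

### A.1 Proofs of results in Section 2

**Proof of Proposition 2.1.** The distribution of $(T,R)$ given $A$ depends only on $K$.

- For $K=0$, the points $(0,0),(1,0),(2,0)$ have probabilities $\frac14,\frac12,\frac14$.
- For $K=1$, the points $(0,0),(1,0),(1,1),(2,1)$ each have probability $\frac14$.
- For $K=2$, the points $(0,0),(1,1),(2,2)$ have probabilities $\frac14,\frac12,\frac14$.

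Substituting the tabulated values gives

$$
\mathbb E[Z^{(r)}\mathbf 1\{R=j\}\mid A]=\mathbf 1\{K\ge r\}\,(\mathbf 1\{j=r\}-\mathbf 1\{j=r-1\}).
$$

Hence $\mathbb E[Z^{(r)}\mid A]=0$, $\mathbb E[Z^{(r)}Y]=\mathbb E[\tau(r)\mathbf 1\{K\ge r\}]$ and $\mathbb E[Z^{(r)}R]=\Pr(K\ge r)$. ∎

### A.2 Proofs of results in Section 3

For $0\le r\le N$, let $B_r(a,x)=\mathbf 1\{|a\cap x|=r\}$. The rows and columns of this symmetric matrix are indexed by the subsets of $\mathcal P$ with at least $r$ elements. The factorization below is of the type introduced by Wilf (1968) and Lindström (1969).

**Lemma A.1.** The matrix $B_r$ is invertible, and $\zeta_w(d,\cdot,r)=B_r^{-1}c_w(d,\cdot,r)$.

**Proof.** For every integer $m\ge r$,

$$
\sum_{j=r}^m(-1)^{j-r}\binom mj\binom jr=\binom mr\sum_{j=r}^m(-1)^{j-r}\binom{m-r}{j-r}=\mathbf 1\{m=r\}.
$$

For $m<r$, the sum on the left is empty. Taking $m=|a\cap x|$ gives

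$$
B_r(a,x)=\sum_{S\subseteq a\cap x,\ |S|\ge r}(-1)^{|S|-r}\binom{|S|}r.
$$

Thus $B_r=U\Delta U^\top$, where $U(a,S)=\mathbf 1\{S\subseteq a\}$ and $\Delta$ is diagonal with non-zero entries $(-1)^{|S|-r}\binom{|S|}r$.

Every set lying between two members of the index set is itself a member. Inclusion–exclusion therefore gives $U^{-1}(S,a)=(-1)^{|S|-|a|}\mathbf 1\{a\subseteq S\}$. Writing out $(U^{-1})^\top\Delta^{-1}U^{-1}c_w(d,\cdot,r)$ yields (3.2). ∎

**Proof of Theorem 3.1.** Summation by parts gives

$$
\theta(w)=\mathbb E\Big[\sum_d\sum_{r=0}^Kc_w(d,A,r)Y(d,r)\Big]. \tag{A.1}
$$

We also have $\sum_{j\ge r}c_w(d,a,j)=w(d,a,r)$, which is zero for $r=0$. Hence an IV is valid with weighting $w$ if and only if $\mathbb E[Z\mathbf 1\{D=d,R=r\}\mid A=a]=c_w(d,a,r)$ for all $d$, $a$ and $r\le|a|$. This condition reads

$$
\sum_{|x|\ge r}B_r(a,x)\,\pi(d,x)z(d,x,r)=c_w(d,a,r). \tag{A.2}
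$$

By Lemma A.1, (A.2) is equivalent to $\pi(d,x)z(d,x,r)=\zeta_w(d,x,r)$ for all $d$, $x$ and $r\le|x|$. This proves the equivalence of (a) and (c), formula (3.3), and uniqueness.

Suppose that (a) holds. By Assumption 3.1, (A.2) and (A.1),

$$
\mathbb E[ZY]=\sum_{d,x,r}\pi(d,x)z(d,x,r)\,\mathbb E[Y(d,r)\mathbf 1\{|A\cap x|=r\}]=\theta(w).
$$

The left side depends only on the distribution of the observables, so (b) holds. The same calculation gives $\mathbb E[ZM]=\psi(w)$, and the formula for $\beta_s^{2sls}$ follows from (3.1).

Finally, suppose that (c) fails, so that $\pi(d_0,x_0)=0$ and $\zeta_w(d_0,x_0,r_0)\ne0$ for some $(d_0,x_0,r_0)$. Let $v=B_{r_0}^{-1}e_{x_0}$, where $e_{x_0}$ is the coordinate vector, and extend $v$ by zero to smaller sets. Let $A$ be uniform on all subsets of $\mathcal P$. Given $A=a$, let $Y(d_0,r_0)\in\{-1,1\}$ have mean $\eta v(a)$, where $|\eta|$ is small. Set all other potential outcomes to zero.

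For $|x|\ge r_0$,

$$
\mathbb E[Y(d_0,r_0)\mathbf 1\{|A\cap x|=r_0\}]=\eta2^{-N}(B_{r_0}v)(x)=\eta2^{-N}\mathbf 1\{x=x_0\}.
$$

The outcome $Y(d_0,r_0)$ is binary, and $(d_0,x_0)$ is never assigned. Hence the distribution of the observables does not depend on $\eta$. However, (A.1) and the symmetry of $B_{r_0}$ give

$$
\theta(w)=\eta2^{-N}v^\top c_w(d_0,\cdot,r_0)=\eta2^{-N}\zeta_w(d_0,x_0,r_0).
$$

This varies with $\eta$, so (b) fails. ∎

**Proof of Corollary 3.1.** (i) Under full support, condition (c) is vacuous. Moreover, for $|x|\ge r$,

$$
\Pr(Y\le y,R=r\mid D=d,X=x)=\sum_{|a|\ge r}B_r(x,a)\Pr(Y(d,r)\le y,A=a).
$$

Inverting $B_r$ identifies each probability on the right. Taking $r=0$ and $y\to\infty$ identifies $\Pr(A=a)$.

Conversely, suppose that $\pi(d_0,x_0)=0$. We choose a non-negative $w$ that vanishes unless $(d,r)=(d_0,1)$.

- If $x_0\neq\emptyset$, let $w(d_0,a,1)=B_1(a,x_0)$. Then $\zeta_w(d_0,\cdot,1)=e_{x_0}$.
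- If $x_0=\emptyset$, let $w(d_0,a,1)=1$ for all $a\neq\emptyset$. Then $c_w(d_0,a,0)=B_0(a,\mathcal P)-B_0(a,\emptyset)$, so $\zeta_w(d_0,\emptyset,0)=-1$.

In both cases (c) fails.

(ii) Let $w\ge0$ be such that $\theta(w)$ is identified, and fix $d$. By (c), $\zeta_w(d,\cdot,\cdot)$ is supported on sets of a single size $t$. Put $u_r=\sum_{|x|=t}\zeta_w(d,x,r)$ for $r\le t$, and $u_r=0$ for $r>t$. Summing $c_w=B_r\zeta_w$ over all sets of size $k$ gives

$$
\sum_{|a|=k}c_w(d,a,r)=u_r\binom tr\binom{N-t}{k-r},\qquad r\le k. \tag{A.3}
$$

The left side sums to zero over $r=0,\dots,k$. For $k=0,\dots,t$, these equations form a triangular system in $u_0,\dots,u_t$ with diagonal entries $\binom tk>0$. Therefore $u=0$.

Equation (A.3) now implies $\sum_{|a|=k}w(d,a,r)=0$ for all $k$ and $r$. Since $w\ge0$, we conclude that $w=0$. ∎

Let

$$
h(j;k,t)=\binom kj\binom{N-k}{t-j}\Big/\binom Nt.
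$$

This is the probability that a uniform set of size $t$ meets a fixed set of size $k$ in exactly $j$ points. It is symmetric in $k$ and $t$.

**Lemma A.2.** For $0\le j\le N$ and $0\le k\le N$, we have $\sum_{t=j}^N(j/t)\,h(j;k,t)=\mathbf 1\{k\ge j\}$.

**Proof.** For $j=0$, the only non-zero term is $h(0;k,0)=1$. For $j\ge1$, order the $N$ peers uniformly at random, with $k$ of them friends. The first $t$ contain exactly $j$ friends with probability $h(j;k,t)$. Given this event, the $t$-th is a friend with probability $j/t$. The summand is therefore the probability that the $j$-th friend occupies position $t$. ∎

**Proof of Theorem 3.2.** Take $w(d,a,j)=\Pr(D=d)\mathbf 1\{j=r\le|a|\}$, so that $\theta(w)=\mathbb E[\bar\tau(r)\mathbf 1\{K\ge r\}]$. For $|a|=k$,

$$
\sum_{|x|\ge j}\mathbf 1\{|a\cap x|=j\}\frac{s_r(|x|,j)}{\binom N{|x|}}=\sum_{t\ge j}s_r(t,j)h(j;k,t).
$$

By Lemma A.2, this equals $\mathbf 1\{k\ge r\}$ for $j=r$. For $j=r-1$, we use $h(r-1;k,N)=\mathbf 1\{k=r-1\}$ to obtain

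$$
-\mathbf 1\{k\ge r-1\}+\mathbf 1\{k=r-1\}=-\mathbf 1\{k\ge r\}.
$$

For all other $j$, the sum is zero. Lemma A.1 therefore gives

$$
\zeta_w(d,x,j)=\Pr(D=d)\,s_r(|x|,j)\Big/\binom N{|x|}.
$$

The function $s_r(t,\cdot)$ is non-zero exactly when $t\ge r-1$. With $M=R$, we have $\psi(w)=\Pr(K\ge r)$. All claims now follow from Theorem 3.1. ∎

### A.3 Proofs of results in Section 4

Suppose that the $X_i$ are IID and that $Z_i$ is given by (3.3). The variables $Z_iY_i$ are then independent and $|Y_i|\le1$. By Theorem 3.1,

$$
\mathbb E\Big[\Big(\frac1n\sum_iZ_iY_i-\theta(w)\Big)^2\Big]\le\frac1n\max_a\mathbb E[Z^2\mid A=a]. \tag{A.4}
$$

In the lower bounds, we use populations whose potential outcomes do not depend on own treatment.

**Proof of Theorem 4.1.** *Upper bound.* Let $F(\pi,\lambda)=\sum_x\sigma_\lambda(x)^2/\pi(x)$. This function is continuous, convex in $\pi$, and linear in $\lambda$. Both domains are convex, and that of $\lambda$ is compact. Under these conditions, the minimax theorem of Sion (1958) gives

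$$
\inf_\pi\max_\lambda F(\pi,\lambda)=\max_\lambda\inf_\pi F(\pi,\lambda).
$$

By the Cauchy–Schwarz inequality, $\inf_\pi F(\pi,\lambda)=(\sum_x\sigma_\lambda(x))^2$. The maximum on the left is attained at a point mass $\lambda$.

If $\zeta(x,r)\ne0$, there is a set $a$ with $|a\cap x|=r$. Hence $\max_\lambda F(\pi,\lambda)\to\infty$ as $\pi(x)\to0$, and the infimum on the left is attained. This proves that the two expressions for $V(w)$ agree. Inequality (A.4) gives the upper bound.

*Lower bound.* Fix a strictly positive $\lambda$, and let $q_r(x)=\sum_a\lambda(a)\mathbf 1\{|a\cap x|=r\}$. Put $g(x,r)=\zeta(x,r)/\sigma_\lambda(x)$ if $\sigma_\lambda(x)>0$, and $g(x,r)=0$ otherwise. Then $\sum_rq_r(x)g(x,r)^2\le1$ for every $x$.

By Lemma A.1, there are functions $v_r$ such that

$$
\sum_{|a|\ge r}B_r(x,a)\lambda(a)v_r(a)=q_r(x)g(x,r)\qquad\text{for }|x|\ge r.
$$

Set $v_r(a)=0$ for $|a|<r$. Consider IID units with $A\sim\lambda$, and let $Y(r)\in\{-1,1\}$ have conditional mean $\eta v_r(A)$. Here $|\eta|\le\eta_0$, with $\eta_0$ small enough that all these means lie in $(-1,1)$.

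Given $X=x$, the observation $(R,Y)=(r,y)$ has probability $q_r(x)\{1+y\eta g(x,r)\}/2$. Its Fisher information for $\eta$ is

$$
\sum_r\frac{q_r(x)g(x,r)^2}{1-\eta^2g(x,r)^2}\le\frac1{1-\eta_0^2G^2},\qquad G=\max|g|.
$$

The units are independent given the assignments, whose distribution does not involve $\eta$. The total information is therefore at most $n/(1-\eta_0^2G^2)$ under every design. By (A.1) and Lemma A.1,

$$
\theta(w)=\eta\sum_{x,r}\zeta(x,r)q_r(x)g(x,r)=\eta\sum_x\sigma_\lambda(x).
$$

Take a smooth prior density on $[-\eta_0,\eta_0]$ that vanishes at the endpoints and has finite Fisher information $J$. The van Trees inequality (Gill and Levit, 1995) states that the Bayes mean squared error for $\eta$ is at least the reciprocal of the sum of $J$ and the prior mean of the sample information. Hence

$$
\mathrm{Risk}_n(w)\ge\frac{(\sum_x\sigma_\lambda(x))^2}{n/(1-\eta_0^2G^2)+J}.
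$$

Multiply by $n$, let $n\to\infty$, and then let $\eta_0\to0$. Finally, take the supremum over strictly positive $\lambda$, which equals $V(w)$ by continuity. ∎

The next lemma uses the beta prior of Hodges and Lehmann (1950). For a given design, write $\bar\rho(t)=n^{-1}\sum_i\Pr(T_i=t)$.

**Lemma A.3.** Fix a design, a margin $r$, and a distribution $\mu$ on $\{r,\dots,N\}$. Let

$$
\bar p_j=\sum_k\mu(k)\sum_t\bar\rho(t)h(j;k,t).
$$

Every estimator of $\theta_r$, including those that use the links, has worst-case mean squared error at least

$$
\sum_{j\in\{r-1,r\}}\big(1+\sqrt{n\bar p_j}\big)^{-2}.
$$

For the choice $\mu(k)=1/(kH_r)$ and for $j\in\{r-1,r\}$,

$$
jH_r\,\bar p_j\le\sum_{t\ge j}\bar\rho(t). \tag{A.5}
$$

**Proof.** Draw $k\sim\mu$. Independently draw $\eta_{r-1}$ and $\eta_r$, with $(1+\eta_j)/2\sim\mathrm{Beta}(\alpha_j/2,\alpha_j/2)$. Given these parameters, let the units be IID as follows. The set $A_i$ is uniform among sets of size $k$. For $j\in\{r-1,r\}$, the outcome $Y_i(j)\in\{-1,1\}$ has mean $\eta_j$ and is independent of $A_i$. All other potential outcomes are zero. Then $\theta_r=\eta_r-\eta_{r-1}$.

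Condition on all links and assignments, which are independent of $(\eta_{r-1},\eta_r)$. The data consist of two separate binary samples with sizes $n_j=\#\{i:R_i=j\}$. The two parameters are independent under the posterior. The expected posterior variance of $\eta_j$ is

$$
\frac{\alpha_j}{(\alpha_j+1)(\alpha_j+n_j)}.
$$

This is convex in $n_j$, and $\mathbb E[n_j]=n\bar p_j$. By Jensen's inequality, the Bayes risk is at least

$$
\sum_j\frac{\alpha_j}{(\alpha_j+1)(\alpha_j+n\bar p_j)}.
$$

Choose $\alpha_j=\sqrt{n\bar p_j}$, or let $\alpha_j\downarrow0$ if $\bar p_j=0$. This proves the first claim.

Inequality (A.5) is trivial for $j=0$. For $j\ge1$, Lemma A.2 and the symmetry of $h$ give $\sum_{k\ge r}(j/k)h(j;k,t)\le\mathbf 1\{t\ge j\}$. Averaging over $t\sim\bar\rho$ gives (A.5). ∎

**Proof of Theorem 4.2.** *Upper bound.* Under the harmonic design,

$$
\mathbb E[(Z^{(r)})^2\mid K=k]=\sum_{t\ge r-1}\sum_j\frac{s_r(t,j)^2h(j;k,t)}{\rho(t)}.
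$$

For $t\ge r$, we have $1/\rho(t)\le tH_r/(1-\delta)$. By Lemma A.2, the terms with $j=r$ sum to at most

$$
\frac{rH_r}{1-\delta}\sum_{t\ge r}\frac rt\,h(r;k,t)\le\frac{rH_r}{1-\delta}.
$$

In the same way, the terms with $j=r-1$ and $r\le t<N$ sum to at most $(r-1)H_r/(1-\delta)$. The remaining terms have $j=r-1$ and $t\in\{r-1,N\}$. Each is at most $2/\delta$, because $|s_r|\le1$. The total is at most

$$
\frac{L_r}{1-\delta}+\frac4\delta=(\sqrt{L_r}+2)^2,
$$

and (A.4) gives the upper bound.

*Lower bound.* Apply Lemma A.3 with $\mu(k)=1/(kH_r)$. For $j\in\{r-1,r\}$ with $j\ge1$, (A.5) gives $\bar p_j\le1/(jH_r)$. Therefore

$$
\big(1+\sqrt{n\bar p_j}\big)^{-2}\ge\frac{jH_r}{(\sqrt n+\sqrt{jH_r})^2}\ge\frac{jH_r}{(\sqrt n+\sqrt{L_r})^2}.
$$

Summing over $j$ proves the lower bound.

*Consequences.* Part (i) follows because $L_r\ge1$ and the estimator zero has risk at most $4$. For part (ii), it suffices to show that

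$$
L_r\ge r\log\frac{N+1}r\ge\frac12\min\{\log(N+1),\ N+1-r\}. \tag{A.6}
$$

The first inequality compares $H_r$ with an integral. The second is immediate for $r\le\sqrt{N+1}$. For larger $r$, use

$$
r\log\frac{N+1}r\ge\frac{r(N+1-r)}{N+1}\ge\frac12\min\{r,\ N+1-r\}
$$

together with $\sqrt{N+1}\ge\log(N+1)$. ∎

**Derivation of Remarks 4.2 and 4.3.** Under a Bernoulli design with probability $p$, a point mass $\mu$ at $k$ gives $\bar p_r=\binom krp^r(1-p)^{k-r}$. If $p\le4r\log N/N$, take $k=r$. Otherwise take $k=N$, for which $\bar p_r\le N^re^{-pN/2}\le N^{-r}$. In both cases $\bar p_r\le(4r\log N/N)^r$, and Lemma A.3 proves Remark 4.2.

For Remark 4.3, the estimator $\hat\kappa_r$ is unbiased and obeys the same variance bound as $\hat\theta_r$. With $\tilde\kappa=\max\{\hat\kappa_r,\kappa\}$ and $|\beta_r|\le2$,

$$
\Big|\frac{\hat\theta_r}{\tilde\kappa}-\beta_r\Big|=\frac{|(\hat\theta_r-\theta_r)-\beta_r(\tilde\kappa-\kappa_r)|}{\tilde\kappa}\le\frac{|\hat\theta_r-\theta_r|+2|\hat\kappa_r-\kappa_r|}{\kappa}.
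$$

Minkowski's inequality gives the upper bound. The populations in Lemma A.3 have $\kappa_r=1$, so the lower bound carries over. ∎

**Proof of Theorem 4.3.** *Upper bound.* The definition of $\Lambda_m$ makes $\rho$ a probability function. For $1\le j\le m$ and $t\ge j$, we have $1/\rho(t)\le\Lambda_mtH_j/(1-\delta)$. Lemma A.2 then gives

$$
\sum_{t\ge j}\frac{(j/t)^2h(j;k,t)}{\rho(t)}\le\frac{\Lambda_m\,jH_j}{1-\delta}.
$$

Apply this with $j=r$ and, when $r\ge2$, with $j=r-1$, noting that $(r-1)H_{r-1}=(r-1)H_r+1$. The remaining terms have $j=r-1$ and $t\in\{0,N\}$, and they contribute at most $4/\delta$. Since $\Lambda_m\ge1$ and $L_r\ge\ell_m$,

$$
\frac{\mathbb E[(Z^{(r)})^2\mid K=k]}{L_r}\le\frac{\Lambda_m}{\ell_m}\Big(\frac{\ell_m+1}{1-\delta}+\frac4\delta\Big)\le\frac{\Lambda_m(\sqrt{\ell_m}+3)^2}{\ell_m}.
$$

The last step uses $\ell_m+1\le(\sqrt{\ell_m}+1)^2$ and the value of $\delta$. Inequality (A.4) completes the upper bound.

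*Lower bound.* Suppose that some design and estimators have worst-case risks at most $\Gamma L_r/n$ for all $r\le m$. Write $f(p)=(n^{-1/2}+\sqrt p)^2$. For each $r\le m$ and each $\mu$, Lemma A.3 gives

$$
\frac1{f(\bar p_r)}+\frac1{f(\bar p_{r-1})}\le\Gamma L_r. \tag{A.7}
$$

For $r<m$, let $\mu$ be the point mass at $N$, so that $\bar p_j=\bar\rho(j)$. The inequality between arithmetic and harmonic means, together with $L_r\le2rH_r$, gives

$$
\tfrac12f(\bar\rho(r))+\tfrac12f(\bar\rho(r-1))\ge\frac1{\Gamma rH_r}. \tag{A.8}
$$

For $r=m$, let $\mu(k)=1/(kH_m)$. Put $\gamma_j=j^2H_m/(2m-1)$ for $j\in\{m-1,m\}$, so that $(\sqrt{\gamma_{m-1}}+\sqrt{\gamma_m})^2=L_m$. By (A.7) and the Cauchy–Schwarz inequality,

$$
\gamma_{m-1}f(\bar p_{m-1})+\gamma_mf(\bar p_m)\ge\frac1\Gamma. \tag{A.9}
$$

Moreover, $\gamma_{m-1}+\gamma_m\le mH_m$, and (A.5) implies

$$
\gamma_{m-1}\bar p_{m-1}+\gamma_m\bar p_m\le\tfrac12\bar\rho(m-1)+\sum_{t\ge m}\bar\rho(t).
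$$

Add (A.9) to the inequalities (A.8) for $r=1,\dots,m-1$. The result has the form $\sum_lb_lf(p_l)\ge\Lambda_m/\Gamma$, with $b_l\ge0$ and $\sum_lb_l\le W_m$. In the resulting upper bound for $\sum_lb_lp_l$, each $\bar\rho(t)$ has total coefficient at most one. Hence $\sum_lb_lp_l\le1$. By Minkowski's inequality,

$$
\sqrt{\Lambda_m/\Gamma}\le\Big(\sum_lb_lf(p_l)\Big)^{1/2}\le\sqrt{W_m/n}+1,
$$

which is the lower bound.

*Asymptotic form.* By (A.6), $N-m\to\infty$ implies $\ell_m\to\infty$. For $r<m$, put

$$
y_r=\frac1{rH_r}=1-\frac{H_{r+1}}{H_r}\le\frac2{\ell_m}.
$$

Summing the inequalities $y_r\le-\log(1-y_r)\le y_r/(1-y_r)$ over $r<m$ gives

$$
\Big(1-\frac2{\ell_m}\Big)\log\frac{H_1}{H_m}\le\Lambda_m-1\le\log\frac{H_1}{H_m}.
$$

Thus $\Lambda_m=(1+o(1))\{1+\log(H_1/H_m)\}$, and the last claim follows from the two bounds on $\Gamma_n(m)$. ∎
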